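# Nonuniqueness for Forced Doubly Nonlinear Systems and a Converse of the DiBenedetto–Showalter Theorem

Claude

*Autonomous unpublished manuscript*

Iterating the resolvent $(h+\lambda M)^{-1}$ of an $H_h$-monotone operator leads to the inclusion $\frac{d}{dt}h(x)+M(x)\ni f(t)$. We prove two sharp results on the uniqueness of its solutions. First, let $M$ be maximal monotone in a Hilbert space of dimension at least two, with domain in no closed affine hyperplane. Uniqueness holds for every set-valued monotone $h$ and all data exactly when $M$ is a translate of an injective self-adjoint operator. Second, for $p,q>1$, the spatially periodic system $\partial_t(|u|^{q-2}u)-\Delta_pu=f$ with $N$ components has at most one classical solution for all data exactly when $N=1$, $p=2$ or $q=2$. In every other case, some continuous $f$ admits uncountably many classical solutions with zero initial value.

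## 1. Introduction

Fang et al. [11] solved systems of variational inclusions by means of the resolvent $J=(h+\lambda M)^{-1}$, with a strong monotonicity assumption on $h$. Liu et al. [14] moved that assumption to $M$, which allows degenerate maps such as their example $h(x)=3x^3-2$. They proved that iterations with summable errors converge under conditions that make each step a contraction. Their Lipschitz bound for $J$ has order $1/\lambda$, so it gives no stability for small steps. In that regime the basic iteration $x_{k+1}=J(h(x_k)+\lambda f_k)$ is the implicit Euler scheme for

$$\frac{d}{dt}h(x)+M(x)\ni f(t). \tag{1.1}$$

The iteration can be stable under small errors, uniformly in $\lambda$, only if (1.1) has at most one regular solution with given data.

DiBenedetto and Showalter [9] proved uniqueness for (1.1) when $h+M$ is strictly monotone and one of the operators is continuous, linear and symmetric. They also gave examples of nonuniqueness. Colli and Visintin [7] used the same linearity condition for a companion equation, and it reappears in recent work on mirror flows [4]. Ohta and Sturm [16] and Ohta [15] showed that contractivity fails for the related gradient flows in non-Euclidean normed spaces.

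The standard example of (1.1) is the system

$$\partial_t\big(|u|^{q-2}u\big)-\operatorname{div}\big(|Du|^{p-2}Du\big)=f,\qquad u(t,x)\in\mathbb R^N. \tag{1.2}$$

For $p=q$ it is Trudinger's system, and for $q=4$ its first nonlinearity is the vector form of the cubic in [14]. Alt and Luckhaus [2] established existence for systems of this type, and uniqueness when the elliptic part is linear. Otto [17] proved uniqueness for scalar equations. There is a regularity theory for systems [5], but we know of neither a general uniqueness theorem nor a counterexample when $N\ge2$ and both operators are nonlinear.

We show that linearity is necessary in both settings. Theorem 3.3 determines the maximal monotone operators $M$ that give uniqueness for every monotone $h$. It assumes only that $\dim H\ge2$ and that the domain of $M$ lies in no closed affine hyperplane. Theorem 4.5 treats (1.2) on a torus of any dimension. Whenever $N\ge2$, $p\ne2$ and $q\ne2$, uniqueness fails for classical solutions with a suitable continuous $f$. Hence it fails for weak solutions too, however close $p$ and $q$ are to $2$. Both theorems allow $f$ to depend on time.

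The proof of Theorem 4.5 borrows three ideas. The passage from self-similar instability to nonuniqueness is due to Jia and Šverák [12], Vishik [20] and Albritton et al. [1]. The growth of long waves on a periodic background is modeled on the $\alpha$-effect of dynamo theory [19]. A dyadic cascade of periodic patterns was used by Depauw [8].

Section 2 fixes notation and records four standard lemmas. Section 3 treats (1.1), and Section 4 treats (1.2).

## 2. Preliminaries and Lemmas

Throughout, $H$ is a real Hilbert space and $\mathbb T=\mathbb R/2\pi\mathbb Z$. We write $D(M)$ for the domain of an operator $M:H\to2^H$. For a nonempty closed convex set $C$, the metric projection is $P_C$, and the normal cone is

$$N_C(x)=\{v:\langle v,y-x\rangle\le0\ \text{for all }y\in C\},\qquad x\in C,$$

with $N_C(x)=\emptyset$ for $x\notin C$. Both $N_C$ and $I-P_C$ are subdifferentials of convex functions. The latter is single-valued and nonexpansive. The spectral radius of a linear operator $A$ is $r(A)$. It is norm continuous on the compact operators.

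**Definition 2.1.** Let $h,M:H\to2^H$ be monotone, $f\in L^2(0,T;H)$ and $v_0\in H$. A function $x\in L^2(0,T;H)$ is a *solution* of (1.1) with initial value $v_0$ if there is $v\in W^{1,2}(0,T;H)$ such that $v(0)=v_0$ and

$$v(t)\in h(x(t)),\qquad f(t)-v'(t)\in M(x(t))\qquad\text{for a.e. }t.$$

**Lemma 2.2** (see [3]). *Let $\Omega\subset\mathbb R^2$ be open and convex. An injective map $\Omega\to\mathbb R^2$ that carries every segment $[x,y]$ onto the segment joining the images of $x$ and $y$ is fractional linear. That is, it is an affine map divided by an affine function without zeros in $\Omega$.*

**Lemma 2.3** (Lomonosov; see [18, Chapter 8]). *Suppose that a unital algebra of bounded operators on a complex Hilbert space contains a nonzero compact operator and has no nontrivial closed invariant subspace. Then it is dense in the algebra of all bounded operators for the weak operator topology.*

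**Lemma 2.4** (see [10] and [13, Chapter VII]). *Let $L\xi=A_2\xi_{xx}+A_1\xi_x+A_0\xi$ have smooth matrix coefficients on $[0,T]\times\mathbb T$. Suppose that all eigenvalues of $A_2$ are real and positive. For $0<\alpha<1$, the map*

$$\xi\mapsto(\xi_t-L\xi,\ \xi(0))$$

*is an isomorphism of $C^{1+\alpha/2,2+\alpha}$ onto $C^{\alpha/2,\alpha}\times C^{2+\alpha}$. The Cauchy problem for $\xi_t=L\xi$ is well posed in $L^2$, and smooth data give smooth solutions. The map $\xi(0)\mapsto\xi(T)$ is bounded from $L^2$ into every $C^m$.*

The last lemma is a form of the unstable manifold theorem.

**Lemma 2.5.** *Let $\Phi$ be a $C^2$ map from a neighborhood of $0$ in a real Banach space into that space, with $\Phi(0)=0$. Suppose that $A=D\Phi(0)$ is compact and $r(A)>1$. Then every neighborhood of $0$ contains uncountably many sequences $(\xi_n)_{n\ge0}$ with $\xi_n=\Phi(\xi_{n+1})$.*

*Proof.* Choose $1<\rho<r(A)$ so that no eigenvalue has modulus $\rho$. On the space of sequences with finite norm $\sup_n\rho^n\|\xi_n\|$, the map $(\xi_n)\mapsto(\xi_n-\Phi(\xi_{n+1}))$ is $C^1$ near $0$.

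Its derivative at $0$ is onto. Indeed, on the spectral subspaces for $|\lambda|<\rho$ and $|\lambda|>\rho$, the equation $\xi_n-A\xi_{n+1}=y_n$ is solved respectively by

$$\xi_n=\sum_{i\ge0}A^iy_{n+i},\qquad \xi_n=-\sum_{i<n}A^{i-n}y_i.$$

The kernel consists of the sequences $(A^{-n}\xi_0)$ with $\xi_0$ in the second subspace, so it has finite positive dimension. By the implicit function theorem, the zero set near $0$ is a manifold of that dimension. □

## 3. The Uniqueness Property of Maximal Monotone Operators

In this section $\dim H\ge2$, the operator $M$ is maximal monotone, and $D(M)$ lies in no closed affine hyperplane. We consider two conditions.

**(U)** For every closed convex $C$, every $T>0$ and every bounded measurable $f$, the inclusion (1.1) with $h=N_C$ and $v_0=0$ has at most one solution.

**(U′)** The operator $M:H\to H$ is single-valued, continuous and strictly monotone, and (U) holds with $I-P_C$ in place of $N_C$.

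For points $(x_i,m_i)\in\operatorname{Graph}(M)$, $i=0,1,2$, put

$$a_i=x_i-x_0,\qquad b_i=m_i-m_0,\qquad a_{ij}=\langle a_i,b_j\rangle\qquad(i,j=1,2).$$

We call $(x_0,m_0)$ the base point.

**Lemma 3.1.** *Assume* (U) *or* (U′)*. Then*

(i) *$a_{11}>0$ whenever $(x_1,m_1)\ne(x_0,m_0)$;*

(ii) *$\det(a_{ij})\ge0$ whenever $a_{12}<0$ and $a_{21}<0$.*

*Proof.* Assume (U).(i) Suppose that $a_{11}=0$ and $a_1\ne0$. Take $C=[x_0,x_1]$ and $f=m_1$. Then $(x,v)=(x_1,0)$ and $(x,v)=(x_0,tb_1)$ give two solutions.

Suppose next that $a_1=0$ and $b_1\ne0$. The assumption on $D(M)$ provides $(x_2,m_2)$ with $a_{21}\ne0$. Exchanging $m_0$ and $m_1$ if necessary, we have $a_{21}<0$. Take $C=[x_0,x_2]$, and let $f=m_1$ on $(0,1)$ and $f=m_2$ on $(1,T)$. One solution has $v=0$ and jumps from $x_0$ to $x_2$ at time $1$. If $T>1$ is close to $1$, another is $x\equiv x_0$ with $v=\int_0^t(f-m_0)\,ds$.

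(ii) Suppose that $a_{12},a_{21}<0$ and $a_{12}a_{21}>a_{11}a_{22}$. Choose $\tau_1,\tau_2>0$ with sum $1$ and

$$\frac{a_{11}}{|a_{12}|}<\frac{\tau_2}{\tau_1}<\frac{|a_{21}|}{a_{22}}.$$

Then $b=\tau_1b_1+\tau_2b_2$ satisfies $\langle a_i,b\rangle<0$ for $i=1,2$. Let $i(t)$ equal $1$ on the first fraction $\tau_1$ of each interval $(\frac1{n+1},\frac1n)$, and $2$ on the rest. Put $f(t)=m_{i(t)}$ and $C=\operatorname{conv}\{x_0,x_1,x_2\}$. One solution is $x=x_{i(t)}$ with $v=0$. On a short interval, another is $x\equiv x_0$, because

$$v(t)=\int_0^t(f-m_0)\,ds=tb+o(t)\in N_C(x_0).$$

Now assume (U′). Statement (i) is part of the hypothesis. For (ii), keep $C$, $f$ and the first solution, and solve

$$v'+M(x_0+v)=f,\qquad v(0)=0.$$

A weak solution exists by [6, Theorem 3.4], and it satisfies the integral equation because $M$ is continuous. Again $v(t)=tb+o(t)\in N_C(x_0)$. Hence $(I-P_C)(x_0+v)=v$ for small $t$, and $x_0+v$ is a second solution. □

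**Lemma 3.2.** *Properties* (i) *and* (ii) *of Lemma 3.1 imply that $\operatorname{Graph}(M)$ is an affine subspace.*

*Proof.* By (i), $M$ is single-valued on its domain and injective.

*Step 1: lines.* Take two distinct points of the graph and translate them to $g_0=(0,0)$ and $g_1=(a,b)$. Put $\rho=\langle a,b\rangle>0$ and

$$B=\rho^{-1}\,b\otimes b+I-\|a\|^{-2}\,a\otimes a.$$

This operator is bounded, self-adjoint and strongly monotone, and $Ba=b$. By Minty's theorem, $B+M$ is onto. So for each $\tau\in\mathbb R$ there is $g=(x,m)$ in the graph with $Bx+m=\tau b$. Write

$$x=\alpha a+n,\qquad m=\beta b-Bn,\qquad \langle n,b\rangle=0,\qquad \alpha+\beta=\tau.$$

We claim that $n=0$. Otherwise $\nu=\langle Bn,n\rangle/\rho>0$, and monotonicity gives

$$\alpha\beta\ge\nu,\qquad(1-\alpha)(1-\beta)\ge\nu.$$

Thus $\alpha$ and $\beta$ are both negative, both greater than $1$, or both in $(0,1)$. In these three cases take respectively $g_0$, $g_1$ or $g$ as the base point of the triple. The matrix $(a_{ij})/\rho$ is then

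$$\begin{pmatrix}1&\beta\\ \alpha&\alpha\beta-\nu\end{pmatrix},\qquad
\begin{pmatrix}1&1-\beta\\ 1-\alpha&(1-\alpha)(1-\beta)-\nu\end{pmatrix},$$

or

$$\begin{pmatrix}\alpha\beta-\nu&-\alpha(1-\beta)-\nu\\ -(1-\alpha)\beta-\nu&(1-\alpha)(1-\beta)-\nu\end{pmatrix}.$$

In each case the off-diagonal entries are negative and the determinant is $-\nu$. This contradicts (ii).

Consequently, the set $\{(\alpha,\beta):M(\alpha a)=\beta b\}$ meets every line $\alpha+\beta=\tau$, so it is maximal monotone in $\mathbb R\times\mathbb R$. By (i), it is the graph of a continuous strictly increasing function on an open interval $\Delta$, unbounded at each finite endpoint.

Moreover, if $\alpha a\in D(M)$, then $(\alpha,\langle a,M(\alpha a)\rangle/\rho)$ is monotonically related to this graph, so $\alpha\in\Delta$. We have shown the following:

- $D(M)$ is convex.
- $D(M)$ meets each line through two of its points in an open interval, and $M$ is unbounded at the finite endpoints of this interval.
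- $M$ carries segments onto segments.

*Step 2: planes.* Keep the normalization $M(0)=0$. Let $E$ be spanned by independent vectors $y_1,y_2\in D(M)$. By Step 1, $\Omega=E\cap D(M)$ is convex and open in $E$, and $M(\Omega)\subset\operatorname{span}\{My_1,My_2\}$. Lemma 2.2 gives

$$M(x)=\frac{Lx}{1-\ell(x)},\qquad x\in\Omega,$$

with $L$ and $\ell$ linear. Unboundedness at finite endpoints forces $\Omega=\{\ell<1\}$.

Suppose that $\ell\ne0$, and choose $z\ne0$ with $\ell(z)=0$. For every $y$ with $\ell(y)=\frac12$ and every $s\in\mathbb R$,

$$0\le\langle M(y+sz)-M(sz),y\rangle=\langle2Ly+sLz,y\rangle.$$

Hence $\langle Lz,y\rangle=0$. Applying this to $y+z$ as well gives $\langle Mz,z\rangle=0$, contrary to (i). So $E\subset D(M)$ and $M$ is linear on $E$.

Since $D(M)$ is not contained in a line, any two of its points lie in such a plane. Thus $M$ is linear. □

**Theorem 3.3.** *Let $\dim H\ge2$, and let $M:H\to2^H$ be maximal monotone, with domain in no closed affine hyperplane. The following statements are equivalent.*

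(a) *For every monotone $h:H\to2^H$ and all data $T$, $f$, $v_0$, the inclusion (1.1) has at most one solution.*

(b) *Condition* (U) *holds.*

(c) *$\operatorname{Graph}(M)$ is a translate of the graph of an injective, nonnegative, possibly unbounded self-adjoint operator $S$.*

*If $M:H\to H$ is single-valued, continuous and strictly monotone, they are also equivalent to* (U′).

*Proof.* The implication (c)⇒(a) is the classical argument; compare [9]. Let $\pi$ be the difference of two solutions, $\xi$ the difference of their functions $v$, and $\Pi=\int_0^t\pi\,ds$. Since $S$ is closed, $\xi=-S\Pi$. Therefore

$$\frac{d}{dt}\langle S\Pi,\Pi\rangle=-2\langle\xi,\pi\rangle\le0,$$

and $\Pi=0$.

Clearly (a) implies (U), and it implies (U′) under the additional hypotheses.

Assume (U) or (U′). By Lemmas 3.1 and 3.2, after a translation $M=S$ is linear and densely defined, with $\langle Sx,x\rangle>0$ for $x\ne0$. Since $I+S$ is onto, it remains to prove that $S$ is symmetric.

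If it is not, there are $e_1,e_2\in D(S)$ with

$$\langle e_1,Se_1\rangle=\langle e_2,Se_2\rangle=1,\qquad \langle e_1,Se_2\rangle=-\langle e_2,Se_1\rangle=\omega\ne0.$$

For $z\in\mathbb C$ and $x\in H$, put

$$e(z)=(\operatorname{Re}z)e_1+(\operatorname{Im}z)e_2,\qquad \Lambda x=\langle x,Se_1\rangle+i\langle x,Se_2\rangle,$$

and let $C=\{x:|\Lambda x|\le1\}$. Then $\Lambda e(z)=(1+i\omega)z$. Also, $Se(z)\in N_C(x)$ whenever $\Lambda x=z/|z|$.

Set $\gamma=2/\omega$, $z(t)=\delta t^{1+i\gamma}$ with $\delta>0$, and $v=Se(z)$. Define $x(t)\in\operatorname{span}\{e_1,e_2\}$ by $\Lambda x=t^{i\gamma}$. Then $x$ solves (1.1) for $h=N_C$ and the bounded function

$$f=v'+Sx=S\tilde x,\qquad \tilde x=x+e(z').$$

For small $\delta$,

$$|\Lambda\tilde x|=|1+\delta(1+i\omega)(1+i\gamma)|<1,$$

because $\operatorname{Re}\,(1+i\omega)(1+i\gamma)=-1$. So $\tilde x$ is a second solution, with $\tilde v=0$. This contradicts (U).

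For (U′), define $x$ by $\Lambda x=t^{i\gamma}+\Lambda v$ instead. Then $(I-P_C)x=v$. The value $\Lambda\tilde x$ changes by $O(t)$, so the same contradiction arises on a short interval. □

**Remark 3.4.** Let $M:H\to H$ be continuous and strongly monotone, and let $h=I-P_C$. Then $M$ is strongly $H_h$-monotone in the sense of [14], and all its resolvents are Lipschitz continuous. Nevertheless, unless $M$ is affine with symmetric linear part, (1.1) has two solutions for some $C$ and some bounded $f$.

## 4. A System of Doubly Nonlinear Equations

In Section 3 we chose $h$ to suit $M$. We now fix both operators. Let $p,q\in(1,\infty)$ and

$$h(z)=|z|^{q-2}z,\qquad a(z)=|z|^{p-2}z.$$

A *classical solution* of (1.2) on $[0,T]\times\mathbb T^d$ is a distributional solution for which $u$, $Du$, $\partial_th(u)$ and $\operatorname{div}a(Du)$ are continuous on $[0,T]\times\mathbb T^d$.

In Lemmas 4.1–4.4 we assume $d=1$, $N=2$, $p\ne2$ and $q\ne2$.

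Identify $\mathbb R^2$ with $\mathbb C$ for the next definition only. Let $\mathcal U$ be the set of loops $U=e^Z$, where $Z:\mathbb T\to\mathbb C$ is a smooth regular closed curve with turning number zero. Neither $U$ nor $U'$ vanishes. The set $\mathcal U$ is invariant under positive multiples, under reparametrizations, and under $U\mapsto U(j\,\cdot)$ for integers $j\ge1$. By the Whitney–Graustein theorem [21], any two of its elements are joined by a smooth path in $\mathcal U$.

For $U\in\mathcal U$, put

$$G=Da(U'),\qquad K=Dh(U)^{-1},\qquad L_U\xi=\big(G(K\xi)'\big)'. \tag{4.1}$$

The matrices $G$ and $K$ are symmetric and positive definite. Hence $GK$ has positive eigenvalues, and Lemma 2.4 applies. The linearization of (1.2) at $u$, written for the perturbation $\xi$ of $h(u)$, is

$$\xi_t=L_{u(t)}\xi. \tag{4.2}$$

We study it on the space $X$ of mean-zero functions in $L^2(\mathbb T;\mathbb C^2)$.

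A *route* is a map $u:[0,T]\to\mathcal U$, with $T>0$, that consists of finitely many smooth paths, with jumps allowed between them. Its *propagator* is the compact operator $\xi(0)\mapsto\xi(T)$ on $X$. The propagators together with $I$ form a semigroup $\mathcal P$.

The instability comes from the matrix

$$\Gamma(U)=\frac1{2\pi}\int_{\mathbb T}GK'\,dx,$$

which would vanish identically if $p=2$ or $q=2$.

**Lemma 4.1.** *The matrices $\Gamma(U)$, $U\in\mathcal U$, span $\mathbb R^{2\times2}$, and one of them has nonreal eigenvalues.*

*Proof.* For $z\ne0$ and $|\tau|=1$, put

$$E(z,\tau)=Da(\tau)\,\frac{d}{ds}\Big|_{s=0}Dh(z+s\tau)^{-1}.$$

In terms of the arclength $s$ and the unit tangent $\tau$ of $U$,

$$2\pi\,\Gamma(U)=\oint|U'|^{p-2}E(U,\tau)\,ds.$$

Given finitely many pairs $(z_i,\tau_i)$, there is a loop in $\mathcal U$ passing through each $z_i$ in the direction $\tau_i$, since small curls can be added to correct the turning number. As $p\ne2$, a reparametrization makes $|U'|^{p-2}$ proportional to any prescribed smooth positive function of $s$. Concentrating this weight shows that $\sum_iE(z_i,\tau_i)$ is a limit of positive multiples of matrices $\Gamma(U)$.

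With $\beta=(2-q)/(q-1)\ne0$, we have

$$Dh(z)^{-1}=|z|^{2-q}\Big(I+\beta\,\frac{z\otimes z}{|z|^2}\Big),\qquad Da(\tau)=I+(p-2)\,\tau\otimes\tau.$$

For the standard basis $e_1,e_2$, this gives

$$E(e_1,e_2)=\beta\begin{pmatrix}0&1\\p-1&0\end{pmatrix},\qquad
E(e_2,-e_1)=\beta\begin{pmatrix}0&1-p\\-1&0\end{pmatrix}.$$

Their sum is skew-symmetric and nonzero. Having nonreal eigenvalues is an open condition, so the second assertion follows.

Their difference is symmetric, traceless and nonzero. The span of the matrices $\Gamma(U)$ is invariant under conjugation by rotations, so it contains all traceless matrices. It also contains $E(e_1,e_1)=\beta\operatorname{diag}(p-1,q-1)$, whose trace is nonzero. □

**Lemma 4.2.** *There is $P\in\mathcal P$ with $r(P)>1$.*

*Proof.* Fix $U$ such that $\Gamma(U)$ has nonreal eigenvalues. For $c>0$, define operators from $H^1(\mathbb T;\mathbb C^2)$ to $L^2(\mathbb T;\mathbb C^2)$ by

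$$\mathcal D_0\eta=G(K\eta)',\qquad \mathcal D=\mathcal D_0+c.$$

The operator $\mathcal D$ is Fredholm of index zero. Pair $\mathcal D\eta$ with $G^{-1}\eta$ and use

$$\operatorname{Re}\int(K\eta)'\cdot\bar\eta\,dx=\frac12\int K'\eta\cdot\bar\eta\,dx.$$

For large $c$ we obtain $\|\eta\|_2\le Cc^{-1}\|\mathcal D\eta\|_2$, so $\mathcal D$ is invertible.

For a constant vector $z$,

$$\mathcal D\big(c^{-1}z-c^{-2}\mathcal D_0z\big)=z-c^{-2}\mathcal D_0^2z.$$

Therefore the real matrix $B$ that sends $z$ to the mean of $\mathcal D^{-1}z$ satisfies

$$B=c^{-1}I-c^{-2}\Gamma(U)+O(c^{-3}).$$

Fix $c$ so large that $B$ has nonreal eigenvalues. Then $\det(\mu B-I)$ has a zero with $\operatorname{Im}\mu<0$.

We now solve

$$\lambda\Xi=G(K\Xi')'+c\,\Xi' \tag{4.3}$$

with $\Xi=e^{i\kappa x}W(x)$ and $\lambda=i\kappa\mu$, where $W$ is $2\pi$-periodic and $\kappa>0$ is small. The equation becomes

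$$W'=i\kappa A_{\kappa,\mu}W,\qquad A_{\kappa,\mu}=\mu(\mathcal D+i\kappa GK)^{-1}-I.$$

Let $\mathcal I$ be the operator that subtracts the mean of a function and then takes the mean-zero primitive. For $\mu$ in a bounded set and small $\kappa$, a Neumann series solves

$$W=z+i\kappa\,\mathcal IA_{\kappa,\mu}W.$$

The solution is linear in $z\in\mathbb C^2$, is holomorphic in $\mu$, and tends to $z$ as $\kappa\to0$.

It remains to make the mean of $A_{\kappa,\mu}W$ vanish. This is a $2\times2$ linear system for $z$, whose determinant tends locally uniformly to $\det(\mu B-I)$. By Hurwitz's theorem, for $\kappa=1/j$ with a large integer $j$, there is a nonzero solution with $\operatorname{Im}\mu<0$. Thus (4.3) has a smooth nonconstant $2\pi j$-periodic solution with $\operatorname{Re}\lambda>0$.

Along the route $u(t,x)=U(jx-cj^pt)$, equation (4.2) is solved by

$$\xi(t,x)=e^{\lambda j^pt}\,\Xi'(jx-cj^pt).$$

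At $T=2\pi j^{1-p}/c$ we have $\xi(T)=e^{\lambda j^pT}\xi(0)$. □

The next lemma will let us pass this growth from one length scale to another.

**Lemma 4.3.** *The complex linear span of $\mathcal P$ is dense in the bounded operators on $X$ for the weak operator topology.*

*Proof.* By Lemma 2.3, it suffices to exclude a closed $\mathcal P$-invariant subspace $Y$ with $0\ne Y\ne X$.

Fix a real-analytic loop $U_0\in\mathcal U$, with matrix $K_0$ as in (4.1). The operator $L_{U_0}$ has compact resolvent and is self-adjoint on $X$ for the inner product $\int K_0\xi\cdot\bar\eta\,dx$. Since $e^{L_{U_0}}\in\mathcal P$, the space $Y$ and its orthogonal complement for this inner product contain eigenfunctions $y$ and $w$, respectively. They solve ordinary differential equations with analytic coefficients, so they are real-analytic. The function $\zeta=(K_0w)'$ is not identically zero, for otherwise $\int w\,dx=0$ would give $\int K_0w\cdot\bar w\,dx=0$.

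For every $U\in\mathcal U$ and $t\ge0$ we have $e^{tL_U}y\in Y$. Hence $L_Uy\in Y$, and

$$\int_{\mathbb T}G(Ky)'\cdot\bar\zeta\,dx=0.$$

Apply this to the loop $U(j\phi(x))$, where $\phi$ is an orientation-preserving diffeomorphism of $\mathbb T$:

$$\int_{\mathbb T}\Big[(j\phi')^{p-1}(GK')(j\phi)\,y+(j\phi')^{p-2}(GK)(j\phi)\,y'\Big]\cdot\bar\zeta\,dx=0.$$

Divide by $j^{p-1}$ and let $j\to\infty$. The Riemann–Lebesgue lemma gives

$$\int_{\mathbb T}(\phi')^{p-1}\,\Gamma(U)y\cdot\bar\zeta\,dx=0.$$

Up to a constant factor, $(\phi')^{p-1}$ is an arbitrary smooth positive function. So $\Gamma(U)y(x)\cdot\overline{\zeta(x)}=0$ for all $x$ and all $U$. By Lemma 4.1, at each point either $y$ or $\zeta$ vanishes. This is impossible for two nonzero analytic functions. □

Define the doubling operator on $X$ by $(\Sigma\xi)(x)=\xi(2x)$.

**Lemma 4.4.** *Let $U_0,U_1\in\mathcal U$ and $\Lambda>0$. There is a smooth route, equal to $U_0$ near its initial time and to $U_1$ near its final time, whose propagator $R$ satisfies $r(R\Sigma)>\Lambda$.*

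*Proof.* Take $P$ from Lemma 4.2. Split off the finite-dimensional spectral subspace for the eigenvalues of modulus $r(P)$. This shows that a subsequence of $P^n/\|P^n\|$ converges in norm to a nonzero finite-rank operator $F$.

Since $\Sigma$ is injective, the functional

$$Q\mapsto\operatorname{tr}(FQ\Sigma)=\operatorname{tr}(Q\Sigma F)$$

is nonzero. It is continuous for the weak operator topology, so by Lemma 4.3 it is nonzero at some $Q\in\mathcal P$. Then $r(FQ\Sigma)>0$, and along the subsequence

$$r(P^nQ\Sigma)=\|P^n\|\big(r(FQ\Sigma)+o(1)\big)\to\infty.$$

Thus some route $u$ on an interval $[0,T]$ has a propagator $R$ with $r(R\Sigma)>\Lambda$.

It remains to remove the jumps and adjust the endpoints. Join $U_0$, the successive pieces of $u$, and $U_1$ by fixed smooth paths in $\mathcal U$. Traverse the resulting path monotonically in time $T$, pausing briefly at every junction and at both ends. This gives smooth routes $u^\delta$ that agree with $u$ except within time $\delta$ of the junctions and endpoints. Their loops lie in one fixed compact family, and $\int_0^T\|u^\delta_t\|_\infty\,dt$ does not depend on $\delta$.

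Solutions of (4.2) along $u^\delta$ satisfy

$$\frac{d}{dt}\int K\xi\cdot\bar\xi
=\int K_t\xi\cdot\bar\xi-2\int G(K\xi)_x\cdot\overline{(K\xi)_x}
\le C\|u_t^\delta\|_\infty\int K\xi\cdot\bar\xi.$$

So the propagators $R^\delta(t,s)$ from time $s$ to time $t$ are uniformly bounded. If $\xi$ solves (4.2) along $u$ with smooth data at time $s$, then

$$R^\delta(t,s)\xi(s)-\xi(t)=\int_s^tR^\delta(t,\sigma)\big(L_{u^\delta(\sigma)}-L_{u(\sigma)}\big)\xi(\sigma)\,d\sigma=O(\delta).$$

Hence $R^\delta(t,s)$ converges strongly to the corresponding propagator for $u$.

Fix a time interval on which $u^\delta=u$ for all small $\delta$, and let $R_0$ be its compact propagator. Write $R^\delta=R_+^\delta R_0R_-^\delta$ and $R=R_+R_0R_-$ accordingly. Then $R_-^\delta\Sigma R_+^\delta R_0\to R_-\Sigma R_+R_0$ in norm. A cyclic permutation of the factors preserves the spectral radius, so $r(R^\delta\Sigma)\to r(R\Sigma)$. Any sufficiently small $\delta$ gives the required route. □

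**Theorem 4.5.** *Let $d,N\ge1$ and $p,q\in(1,\infty)$.*

(i) *If $N=1$, $p=2$ or $q=2$, then a classical solution of (1.2) on $[0,T]\times\mathbb T^d$ is determined by $f$ and $u(0,\cdot)$.*

(ii) *If $N\ge2$, $p\ne2$ and $q\ne2$, then there are $T_*>0$ and $f\in C([0,T_*]\times\mathbb T^d;\mathbb R^N)$, smooth for $t>0$, such that (1.2) has uncountably many classical solutions with $u(0,\cdot)=0$. If in addition $p=q$, then $f$ can be chosen of class $C^m$ for any prescribed finite $m$.*

*Proof.* (i) These cases are classical, and we recall the arguments. For two solutions, put $\pi=u_1-u_2$ and $\xi=h(u_1)-h(u_2)$.

- If $q=2$, test the difference of the equations with $\pi$.
- If $N=1$, test it with increasing approximations of $\operatorname{sign}\pi=\operatorname{sign}\xi$. This shows that $\int|\xi|\,dx$ does not increase.
- If $p=2$, then $\xi=\Delta\Pi$ with $\Pi=\int_0^t\pi\,ds$. Hence $\int_0^t\!\int\xi\cdot\pi+\frac12\int|D\Pi(t)|^2=0$.

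In each case $\pi=0$.

(ii) It suffices to treat $d=1$ and $N=2$, since we may add dummy variables and zero components.

*Step 1: scales.* Because $q>1$, we can choose $s$ with

$$s(p-1)>p,\qquad s(p-q)<p.$$

Put

$$\varepsilon=2^{-s},\qquad \theta=2^{-p}\varepsilon^{q-p},\qquad \gamma=2^p\varepsilon^{p-1}=\varepsilon^{q-1}/\theta. \tag{4.4}$$

Then $2\varepsilon$, $\theta$ and $\gamma$ are all less than $1$.

Fix $U\in\mathcal U$. Lemma 4.4 gives a smooth route $u$ on some interval $[0,T]$ such that

$$u(t,x)=\varepsilon U(2x)\ \text{ near }t=0,\qquad u(t,x)=U(x)\ \text{ near }t=T, \tag{4.5}$$

and whose propagator $R$ satisfies $r(\varepsilon^{q-1}R\Sigma)>1$. Let $g=\partial_th(u)-(a(u_x))_x$.

*Step 2: the nonlinear return map.* The function $w=h^{-1}(h(u)+\xi)$ solves (1.2) with right-hand side $g$ exactly when

$$\xi_t=\Big(a\big(\partial_xh^{-1}(h(u)+\xi)\big)-a(u_x)\Big)_x. \tag{4.6}$$

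Both $u$ and $u_x$ are bounded away from zero. So the right side of (4.6) is a smooth function of $(t,x,\xi,\xi_x,\xi_{xx})$ when $\xi$ and $\xi_x$ are small, and its linearization at $\xi=0$ is $L_{u(t)}\xi$.

Fix $\alpha\in(0,1)$. By Lemma 2.4 and the inverse function theorem, small initial data in $C^{2+\alpha}$ give a small solution of (4.6) in $C^{1+\alpha/2,2+\alpha}([0,T]\times\mathbb T)$. This solution depends smoothly on the data, and its mean is constant in time.

For a small real mean-zero $\eta\in C^{2+\alpha}$, let $\Phi(\eta)$ be the value at time $T$ of the solution with initial value $\varepsilon^{q-1}\Sigma\eta$. Then

$$\Phi(0)=0,\qquad D\Phi(0)=\varepsilon^{q-1}R\Sigma.$$

By the smoothing property in Lemma 2.4, this derivative is compact on the mean-zero subspace of $C^{2+\alpha}$. It has the same nonzero eigenvalues there as on $X$. Lemma 2.5 therefore gives uncountably many uniformly small sequences with $\eta_n=\Phi(\eta_{n+1})$.

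For such a sequence, let $w_n$ be the solution $w$ obtained from the initial perturbation $\varepsilon^{q-1}\Sigma\eta_{n+1}$. By (4.5) and the homogeneity of $h$,

$$h(w_n(T,\cdot))=h(U)+\eta_n,\qquad w_n(0,x)=\varepsilon\,w_{n+1}(T,2x). \tag{4.7}$$

The functions $w_n$, $\partial_xw_n$ and $\partial_x\big(a(\partial_xw_n)\big)$ are bounded uniformly in $n$.

*Step 3: gluing.* Put $t_n=T\theta^n/(1-\theta)$ and $T_*=t_0$. For $t_{n+1}\le t\le t_n$, define

$$w(t,x)=\varepsilon^n\,w_n\big(\theta^{-n}(t-t_{n+1}),\,2^nx\big),$$

$$f(t,x)=\gamma^n\,g\big(\theta^{-n}(t-t_{n+1}),\,2^nx\big).$$

Set $w=f=0$ at $t=0$. By (4.4), $w$ solves (1.2) on each of these intervals. By (4.7), its pieces agree at the junctions.

The function $f$ does not depend on the sequence $(\eta_n)$. For the zero sequence, (4.5) shows that $w$ is smooth for $t>0$, with $w\ne0$ and $w_x\ne0$. So $f$ is smooth for $t>0$. For a general sequence, $w$, $w_x$ and $(a(w_x))_x$ are continuous across the junctions. By the equation, so is $\partial_th(w)$.

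On the $n$th interval,

$$|w|\le C\varepsilon^n,\qquad |w_x|\le C(2\varepsilon)^n,\qquad |f|+|(a(w_x))_x|+|\partial_th(w)|\le C\gamma^n.$$

Hence $f$ is continuous and $w$ is a classical solution up to $t=0$. By (4.7), different sequences give different solutions.

Finally, let $p=q$. Then $\theta=2^{-p}$, and $s$ may be arbitrarily large. On the $n$th interval, the derivatives of $f$ of order at most $m$ are $O\big((2^{mp}\gamma)^n\big)$. Choosing $s(p-1)>(m+1)p$ gives $f\in C^m$. □

**Remark 4.6.** Theorem 4.5 answers the stability question of Section 1 negatively for these operators. Let $p\ne2$, $q\ne2$, $H=L^2(\mathbb T;\mathbb R^2)$ and $M=-\Delta_p$. Replace $h(z)$ by $\min\{|z|,\varrho\}^{q-2}z$, where $\varrho$ bounds the solutions above. Then $h$ is continuous, strictly monotone and coercive on $H$. So $M$ is $H_h$-monotone, and $J=(h+\lambda M)^{-1}$ is single-valued.

For each solution $w$, the samples $x_k=w(k\lambda)$ satisfy

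$$x_{k+1}=J\big(h(x_k)+\lambda f((k+1)\lambda)+e_k\big),\qquad x_0=0.$$

The total error $\sum_k\|e_k\|$ over $[0,T_*]$ tends to $0$ with $\lambda$, because $\partial_th(w)$ is uniformly continuous. Thus errors of vanishing total size can steer the same iteration to uncountably many different limits.

**Remark 4.7.** The construction in Theorem 4.5 uses periodic boundary conditions and a nonzero $f$. It does not decide uniqueness for (1.2) when $f=0$, or under Dirichlet boundary conditions.

## References

[1] D. Albritton, E. Brué, and M. Colombo, "Non-uniqueness of Leray solutions of the forced Navier–Stokes equations," *Annals of Mathematics*, vol. 196, pp. 415–455, 2022.

[2] H. W. Alt and S. Luckhaus, "Quasilinear elliptic-parabolic differential equations," *Mathematische Zeitschrift*, vol. 183, pp. 311–341, 1983.

[3] S. Artstein-Avidan, D. Florentin, and V. Milman, "Order isomorphisms on convex functions in windows," in *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics, vol. 2050, pp. 61–122, Springer, 2012.

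[4] R. Berthier and L. Pillaud-Vivien, "Incremental learning in mirror flows," arXiv:2606.23198, 2026.

[5] V. Bögelein, F. Duzaar, J. Kinnunen, and C. Scheven, "Higher integrability for doubly nonlinear parabolic systems," *Journal de Mathématiques Pures et Appliquées*, vol. 143, pp. 31–72, 2020.

[6] H. Brézis, *Opérateurs Maximaux Monotones et Semi-groupes de Contractions dans les Espaces de Hilbert*, North-Holland, 1973.

[7] P. Colli and A. Visintin, "On a class of doubly nonlinear evolution equations," *Communications in Partial Differential Equations*, vol. 15, pp. 737–756, 1990.

[8] N. Depauw, "Non unicité des solutions bornées pour un champ de vecteurs BV en dehors d'un hyperplan," *Comptes Rendus Mathématique*, vol. 337, pp. 249–252, 2003.

[9] E. DiBenedetto and R. E. Showalter, "Implicit degenerate evolution equations and applications," *SIAM Journal on Mathematical Analysis*, vol. 12, pp. 731–751, 1981.

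[10] S. D. Eidelman, *Parabolic Systems*, North-Holland, 1969.

[11] Y.-P. Fang, N.-J. Huang, and H. B. Thompson, "A new system of variational inclusions with $(H,\eta)$-monotone operators in Hilbert spaces," *Computers & Mathematics with Applications*, vol. 49, pp. 365–374, 2005.

[12] H. Jia and V. Šverák, "Are the incompressible 3d Navier–Stokes equations locally ill-posed in the natural energy space?" *Journal of Functional Analysis*, vol. 268, pp. 3734–3766, 2015.

[13] O. A. Ladyzhenskaya, V. A. Solonnikov, and N. N. Ural'tseva, *Linear and Quasi-linear Equations of Parabolic Type*, American Mathematical Society, 1968.

[14] Z. Liu, J. S. Ume, and S. M. Kang, "On a system of nonlinear variational inclusions with $H_{h,\eta}$-monotone operators," *Abstract and Applied Analysis*, vol. 2012, Article ID 643828, 2012.

[15] S. Ohta, "How does the contraction property fail for convex functions on normed spaces?" arXiv:2311.15152, 2023.

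[16] S. Ohta and K.-T. Sturm, "Non-contraction of heat flow on Minkowski spaces," *Archive for Rational Mechanics and Analysis*, vol. 204, pp. 917–944, 2012.

[17] F. Otto, "$L^1$-contraction and uniqueness for quasilinear elliptic-parabolic equations," *Journal of Differential Equations*, vol. 131, pp. 20–38, 1996.

[18] H. Radjavi and P. Rosenthal, *Invariant Subspaces*, Springer, 1973.

[19] G. O. Roberts, "Spatially periodic dynamos," *Philosophical Transactions of the Royal Society of London A*, vol. 266, pp. 535–558, 1970.

[20] M. Vishik, "Instability and non-uniqueness in the Cauchy problem for the Euler equations of an ideal incompressible fluid. Part I," arXiv:1805.09426, 2018.

[21] H. Whitney, "On regular closed curves in the plane," *Compositio Mathematica*, vol. 4, pp. 276–284, 1937.
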